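\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\ktrue}{\kappa^{\mathrm{true}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\noindent{\LARGE The Lifetime of Moment Closure for Oscillating Autoregressive Point-Processes: Large-Population Failure Times and a Two-Moment Repair\par}

\bigskip
\noindent{\bf Keywords:} Point processes, Moment closure, Phase diffusion
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
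Moment closure turns an autoregressive point-process into a small system of differential equations. We ask how long these equations follow the process. We treat exponential-link networks with finite-dimensional filters and constant input, started on a linearly stable limit cycle of the mean field, as the population size $\Omega$ grows. The answer depends on one explicit average $\Gamma$ over the cycle. If $\Gamma\neq0$, Gaussian closure and the stabilized variant of Rule and Sanguinetti both fail at times of order $\sqrt\Omega$, and always in opposite ways: one freezes phase diffusion, and the other inflates the variance to order one. If $\Gamma>0$, the cumulant closure of every order $k\ge3$ fails at a time of order $\sqrt{\Omega\log\Omega}$ (in a degenerate case, after a vanishing perturbation of the initial law). We find the exact constant, which decreases with $k$ beyond fourth order. We then give a two-moment closure that is accurate for times of order $\Omega$ on every such cycle. It is the only one with this property among first-order consistent closures that rescale rates and gains by analytic functions of the log-rate variance. An example shows that Gaussian closure can predict infinite firing rates in a network that remains stable for exponentially long times.

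\section*{Introduction}

Autoregressive point-process generalized linear models (PPGLMs), also called nonlinear Hawkes processes, are a standard description of neural spike trains \citep{truccolo2005}. They are easy to fit but hard to analyze. The equation for each moment involves higher ones, and a fitted model may run away when simulated \citep{gerhard2017}. \citet{rule2018} proposed to study them through Gaussian moment closure, which yields a state-space model for the mean and covariance of the filtered spike history. They suggested that divergence of this model signals runaway, gave a heuristic variant that was more stable in practice, and called for a mathematical study of convergence. Any use of such a model depends on how long it follows the process.

Existing accuracy estimates expand in the inverse system size $1/\Omega$, and suggest that each additional cumulant improves the approximation (\citealp{grima2012}; see \citealp{ocker2017} for related expansions in spiking networks and \citealp{kuehn2016} for a review). They do not control oscillating systems over long times. For chemical oscillators, \citet{schnoerr2014,schnoerr2015} found numerically that closures can diverge, or keep oscillating when the true moments are damped, and that increasing the system size need not help. They described the origin of the spurious transition as unclear. We know of no theorem that says when, or in which direction, a closure fails on a limit cycle.

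The process itself is well understood. Its phase diffuses over times of order $\Omega$ \citep{kuramoto1984,giacomin2018}. The linear noise approximation captures the initial growth of the phase variance \citep{maes2026}, and it can be extended by repeatedly resetting the phase \citep{minas2017}. That approximation omits the effect of fluctuations on the mean, which is the effect that moment closure is designed to include.

Here we show that including this effect creates a spurious force on the phase variance, and we compute the force. One constant $\Gamma$ governs both closures of \citet{rule2018} (Theorem~\ref{thm:two}). When it is positive, it also sets the failure time of cumulant closures of every higher order (Theorem~\ref{thm:high}). The calculation identifies a two-moment closure for which the force vanishes identically, and shows that it is unique within a natural family (Theorem~\ref{thm:repair}). When $\Gamma>0$, this closure outlasts the cumulant closure of any fixed order. We illustrate the results on a population with delayed inhibition.

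\section*{Results}

We first define the models, the closures and the accuracy criterion. We then state the failure laws, derive the repaired closure, and work through a case study. The longer proofs are in the Appendix.

\subsection*{PPGLMs in the limit of frequent spikes}

Consider $n$ populations of $\Omega$ neurons each, with pooled spike counts $N_i$, and put $\eps=1/\Omega$. The filtered history $z\in\R^K$ obeys
\begin{equation}
dz=-Az\,dt+\eps\sum_{i=1}^n C_i\,dN_i,\qquad
\lambda_i(z)=\exp(I_i+\beta_i^\top z),
\label{eq:model}
\end{equation}
where $N_i$ has intensity $\Omega\lambda_i(z)$. The inputs $I_i$ are constant, $C_i,\beta_i\in\R^K$, and the eigenvalues of $A$ have positive real parts. For $n=1$ this is the basis-projected model of \citet{rule2018}, scaled so that spikes are frequent. The mean-field drift and the noise covariance are
\[
f(z)=-Az+\sum_iC_i\lambda_i(z),\qquad Q(z)=\sum_iC_iC_i^\top\lambda_i(z).
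\]

\subsection*{Moment closures}

The cumulant generating function $\kappa(\theta)=\log\E e^{\theta^\top z}$ formally satisfies
\begin{equation}
\partial_t\kappa=\mathcal F_\eps(\kappa):=-\theta^\top A\nabla\kappa
+\sum_i\frac{e^{\eps\theta^\top C_i}-1}{\eps}\,
\exp\big(I_i+\kappa(\theta+\beta_i)-\kappa(\theta)\big).
\label{eq:cgf}
\end{equation}
Let $\cP_k$ be the space of polynomials in $\theta$ of degree at most $k$ with no constant term, equipped with any norm. Let $\Pi_k$ truncate a Taylor series at degree $k$. The \emph{cumulant closure of order $k$} sets all higher cumulants to zero. It is the equation $\dot\kappa=\Pi_k\mathcal F_\eps(\kappa)$ on $\cP_k$.

We identify $\theta^\top\mu+\frac12\theta^\top\Sigma\theta\in\cP_2$ with the pair $(\mu,\Sigma)$, and write $s_i=\beta_i^\top\Sigma\beta_i$ for the variance of the $i$th log-rate. The closure of order two belongs to the family
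\begin{equation}
\begin{aligned}
\dot\mu&=-A\mu+\sum_iC_i\lambda_i(\mu)F(s_i),\\
\dot\Sigma&=J\Sigma+\Sigma J^\top+\eps\sum_iC_iC_i^\top\lambda_i(\mu)F(s_i),\\
J&=-A+\sum_iC_i\beta_i^\top\lambda_i(\mu)G(s_i).
\end{aligned}
\label{eq:family}
\end{equation}
We call $(F,G)$ \emph{admissible} if both functions are real-analytic on $\R$, $F(0)=G(0)=1$ and $F'(0)=\frac12$. These conditions make the closure correct to first order in $\eps$. Three choices will concern us:
\[
\begin{array}{lll}
\text{Gaussian:}&F=e^{s/2},&G=e^{s/2};\\[2pt]
\text{stabilized:}&F=1+s/2,&G=1;\\[2pt]
\text{hyperbolic:}&F_*=\cosh\sqrt s,\quad&G_*=\sinh(\sqrt s)/\sqrt s.
\end{array}
\]
The first two are those of \citet{rule2018}.\footnote{The stabilized closure is in their Appendix B. We give $A$ in its Jacobian the sign used in their main text.}

\subsection*{Rhythms and the horizon of a closure}

Throughout, we assume that $\dot z=f(z)$ has a periodic orbit $\gamma$ of period $T$, with all but one of its Floquet multipliers strictly inside the unit circle. The phase response curve $Z$ is the periodic solution of $\dot Z=-f'(\gamma)^\top Z$ with $Z^\top\dot\gamma=1$. For $m\ge2$, the $m$th derivative of $f$ along the tangent is
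\[
f_m(t)=\partial_h^m f(\gamma+h\dot\gamma)\big|_{h=0}=\sum_iC_i\lambda_i(\gamma)(\beta_i^\top\dot\gamma)^m .
\]
Writing $\langle\cdot\rangle$ for the average over one period, we define
\begin{equation}
D=\langle Z^\top Q(\gamma)Z\rangle,\qquad \Gamma_m=\langle Z^\top f_m\rangle,\qquad \Gamma=\Gamma_3 .
\label{eq:constants}
\end{equation}
The phase diffusion constant $D$ is positive. Otherwise $C_i^\top Z\equiv0$ for all $i$, so that $\dot Z=A^\top Z$, which has no nonzero periodic solution.

Unless stated otherwise, the process starts at $\gamma(0)$. A closure always starts from the true initial cumulants. Since a PPGLM can explode, we stop the process when it leaves a small fixed tube around $\gamma$. We write $\ktrue(t)\in\cP_k$ for the cumulants of the stopped process. Constants in $O(\cdot)$ never depend on $t$ or $\Omega$, and $c_0$ denotes a positive constant that may change between uses. Put
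\[
\eta=\eps(1+t).
\]
The following form of phase diffusion is proved in Appendix A.

\begin{proposition}\label{prop:true}
The probability of stopping by time $t$ is $O((1+t)e^{-c_0\Omega})$. For $t\le\Omega$,
\[
\E z(t)=\gamma(t)+O(\eta),\qquad
\operatorname{Cov}z(t)=D\eps t\,\dot\gamma(t)\dot\gamma(t)^\top+O(\eps+\eta^2).
\]
\end{proposition}

Thus $\eta$ is the size of the fluctuation effects that a closure should capture. For a tolerance $\delta>0$, the \emph{horizon} of a closure is
\[
t_\delta=\inf\{t\le\Omega:\ \|\kappa(t)-\ktrue(t)\|\ge\delta\eta\},
\]
with $t_\delta=\Omega$ if there is no such time. All limits below are taken as $\Omega\to\infty$.

\subsection*{The Gaussian and stabilized closures fail in opposite ways}

\begin{theorem}\label{thm:two}
Suppose $\Gamma\ne0$. Put $c=\frac23\Gamma$ for the Gaussian closure and $c=-\frac13\Gamma$ for the stabilized closure, and let $w(\tau)$ solve
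\[
w'=D+cw^2,\qquad w(0)=0 .
\]
Uniformly for $\tau=t/\sqrt\Omega$ in compact subsets of the interval of existence of $w$,
\[
\sqrt\Omega\,\Sigma(t)=w(\tau)\,\dot\gamma(t)\dot\gamma(t)^\top+o(1).
\]
The true covariance has the same form with $w=D\tau$, and $t_\delta\asymp\sqrt\Omega$ for every small $\delta$. Moreover:
\begin{enumerate}
\item[(i)] If $c>0$, then $\|\Sigma\|$ reaches a positive level independent of $\Omega$ at time $\big(\frac{\pi}{2\sqrt{cD}}+o(1)\big)\sqrt\Omega$. The true covariance is then $O(\Omega^{-1/2})$.
\item[(ii)] If $c<0$, then for all $t\ge0$ we have $\Sigma=O(\Omega^{-1/2})$ and $\mu=\gamma(\phi)+O(\Omega^{-1/2})$, where $\dot\phi=1+O(1/\Omega)$. The predicted mean oscillates forever without damping.
\end{enumerate}
\end{theorem}

The proof compares each closure with the hyperbolic one. Set $\eps=0$ and $\Sigma=\xi\xi^\top$ in the hyperbolic closure. The equations become
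\begin{equation}
\dot\mu=\tfrac12\big[f(\mu+\xi)+f(\mu-\xi)\big],\qquad
\dot\xi=\tfrac12\big[f(\mu+\xi)-f(\mu-\xi)\big].
\label{eq:pair}
\end{equation}
So $\mu+\xi$ and $\mu-\xi$ are exact mean-field trajectories, and their phase difference is conserved. Any other closure perturbs this conservation law. Appendix B computes the perturbation.

\begin{proposition}\label{prop:reduce}
Let $(F,G)$ be admissible, with $F-F_*=as^p+O(s^{p+1})$ and $G-G_*=bs^p+O(s^{p+1})$ for some $p\ge1$. For small fixed $v_0>0$ and large $\Omega$, there are functions $\phi,v$, starting from zero and defined until $|v|$ reaches $v_0$, such that
\begin{align}
\mu&=\gamma(\phi)+O(\eps+|v|),\qquad
\Sigma=v\,\dot\gamma(\phi)\dot\gamma(\phi)^\top+O(\eps+v^2),\label{eq:shape}\\
\dot v&=\eps D+c\,v^{p+1}+O\big((\eps+|v|)(\eps+|v|^{p+1})\big),\label{eq:v}\\
\dot\phi&=1+a\Gamma_{2p}v^p+O(\eps+|v|^{p+1}),\label{eq:phi}
\end{align}
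where $c=2b\,\Gamma_{2p+1}+2a\langle\dot Z^\top f_{2p}\rangle$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Both closures have $p=1$ and $a=0$. Since $G_*=1+s/6+O(s^2)$, the Gaussian closure has $b=\frac13$ and the stabilized closure has $b=-\frac16$. This gives the two values of $c$.

By \eqref{eq:v}, $W=v/\sqrt\eps$ satisfies $dW/d\tau=D+cW^2+O(\sqrt\eps)$ while it is bounded. Hence $W\to w$ locally uniformly, and $\phi-t\to0$ by \eqref{eq:phi}. Equation~\eqref{eq:shape} gives the limit of $\Sigma$. Since $w(\tau)\ne D\tau$ for $\tau>0$, Proposition~\ref{prop:true} gives $t_\delta=O(\sqrt\Omega)$ for small $\delta$. Lemma~\ref{lem:short} in Appendix B gives the matching lower bound.

If $c>0$, then $w=\sqrt{D/c}\,\tan(\sqrt{cD}\,\tau)$. Once $W$ exceeds a large constant $W_0$, we have $\dot v\ge cv^2/2$. So $v$ reaches $v_0$ within a further time $2\sqrt\Omega/(cW_0)$, and letting $W_0\to\infty$ proves (i). If $c<0$, a small negative constant and any constant above $\sqrt{D/|c|}$ are barriers for $W$. Then $v=O(\sqrt\eps)$ for all time, which proves (ii).
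\end{proof}

The stabilized closure therefore does remove the variance inflation on cycles with $\Gamma>0$. It does so by halting phase diffusion, and it creates the same inflation on cycles with $\Gamma<0$.

\subsection*{Closures of higher order}

The usual remedy for a poor closure is to keep more cumulants. When $\Gamma>0$ this gains only a logarithm, because the highest retained cumulant is unstable. Truncation seeds the instability with a strength proportional to
\begin{equation}
b_k=-\frac k2\sum_i\Big\langle Z(t)^\top C_i\,\lambda_i(\gamma(t))\;
\partial_h^{k-1}\Big[\big(Z(t)^\top\dot\gamma(t+h)\big)^{k-1}\big(\beta_i^\top\dot\gamma(t+h)\big)^2\Big]_{h=0}\Big\rangle .
\label{eq:bk}
\end{equation}
To cover the case $b_k=0$, we allow a vanishing perturbation of the initial law. Fix a point $z_*$ on the cycle with $Z(0)^\top(z_*-\gamma(0))\ne0$. Start the process at $z_*$ with probability $q\,\Omega^{-(k-1)/2}$, and at $\gamma(0)$ otherwise.

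\begin{theorem}\label{thm:high}
Suppose $\Gamma>0$ and $k\ge3$. For every small $\delta>0$ there is $q_0>0$ such that, for all $q\in[0,q_0]$ with at most one exception, the cumulant closure of order $k$ has horizon
\begin{equation}
t_\delta=(1+o(1))\sqrt{\frac{3(k-2)}{k^2\,\Gamma D}\;\Omega\log\Omega}\,.
\label{eq:horizon}
\end{equation}
If $b_k\ne0$, the unperturbed start $q=0$ is not an exception. For non-exceptional $q$, if $\gamma$ is not a trigonometric polynomial, the error in the mean alone exceeds $c_0\delta\eta$ at some time in $[t_\delta-T,t_\delta]$.
\end{theorem}

The proof is in Appendix C. The factor $(k-2)/k^2$ is largest at $k=4$, so beyond fourth order each added cumulant makes the closure fail sooner. The seed shrinks like $\Omega^{-(k-1)/2}$, but its growth rate increases like $k^2$.

\subsection*{A closure that lasts}

\begin{theorem}\label{thm:repair}
\leavevmode
\begin{enumerate}
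\item[(i)] For every model \eqref{eq:model} with a linearly stable cycle, the hyperbolic closure satisfies
\[
\|\kappa(t)-\ktrue(t)\|=O(\eta^2)\qquad\text{for }0\le t\le c_0\Omega .
\]
In particular, $t_\delta\asymp\Omega$ for every $\delta>0$.
\item[(ii)] For any other admissible $(F,G)$, let $p$ be the first order at which it differs from $(F_*,G_*)$. There is a model \eqref{eq:model} with a linearly stable cycle on which $t_\delta=O(\Omega^{p/(p+1)})$ for every small $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Lemma~\ref{lem:short}. For (ii), consider the planar vector field
\[
f(z)=(1-e^{s})z+(e^{s}-s)z^\perp,\qquad s=|z|^2-1,
\]
where $z^\perp$ is $z$ rotated by a right angle. The unit circle is a linearly stable cycle. The angular velocity has zero radial derivative there, so $Z=\dot\gamma$ and
\[
Z^\top f(\gamma+h\dot\gamma)=h(1-e^{h^2})+e^{h^2}-h^2 .
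\]
Hence $\Gamma_m\neq0$ for every $m\ge3$.

Finite differences in $\beta$ of $e^{\beta^\top z}$ approximate every monomial, so sums of exponentials are dense in $C^{2p+1}$ on a disc. Taking $A$ to be the identity, we can therefore approximate $f$ in $C^{2p+1}$ by the drift of a model \eqref{eq:model}. The cycle persists, and $\gamma$ and $Z$ vary continuously. We obtain a model with $\Gamma_{2p+1}\ne0$ and, if $p\ge2$, with $\Gamma_{2p}\ne0$.

Put $t=\tau\Omega^{p/(p+1)}$ for a small fixed $\tau>0$. Proposition~\ref{prop:reduce} gives
\[
\Omega^{1/(p+1)}v\to w(\tau),\qquad \phi-t\to a\Gamma_{2p}\int_0^\tau w^p,
\qquad\text{where } w'=D+cw^{p+1},\ w(0)=0 .
\]
If $a\ne0$, then $p\ge2$ by admissibility. The limiting phase shift is then nonzero and shorter than a period, so the mean has an error of order one. If $a=0$, then $c=2b\Gamma_{2p+1}\ne0$ and $w(\tau)\ne D\tau$, so the covariance has an error of order $\eta$.
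\end{proof}

\subsection*{Case study: a population with delayed inhibition}

Cascade filters are a standard source of rhythms in Hawkes networks \citep{ditlevsen2017}. Take one population with history filter $\eps H$, where $H(t)=-\frac12t^2e^{-t}$. Its mean field is
\begin{equation}
\dot z_1=-z_1+e^{I-z_3},\qquad \dot z_2=z_1-z_2,\qquad \dot z_3=z_2-z_3 .
\label{eq:example}
\end{equation}

\begin{proposition}\label{prop:example}
For all $I$ slightly above $8+\log8$, the system \eqref{eq:example} has a linearly stable cycle with $\Gamma>0$.
\end{proposition}

The proof is in Appendix D. The planar field used above has $\Gamma=-6$, so both signs occur among PPGLMs.

Because $z_3\ge0$, no neuron in this model ever has an intensity above $e^I$. All moments of $z$ are therefore bounded uniformly in $t$ and $\Omega$, and for $t\le\Omega$ stopping changes them by exponentially small amounts. So Theorems~\ref{thm:two} and \ref{thm:high} apply to the unstopped process. The cycle is not a trigonometric polynomial, since $z_3$ and $e^{-z_3}$ cannot both be nonconstant trigonometric polynomials. Thus every cumulant closure fails early in a model that is incapable of runaway. Adding a readout turns the failure of the Gaussian closure into actual divergence.

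\begin{corollary}\label{cor:alarm}
There is a model \eqref{eq:model} that stays near its cycle until time $e^{c_0\Omega}$ with probability tending to one, while its Gaussian closure predicts infinite firing rates by time $O(\sqrt\Omega)$.
\end{corollary}

\begin{proof}
Append to \eqref{eq:example} one coordinate and two populations, with mean field
\[
\dot z_4=-z_4+e^{z_4-3}+e^{B(z_3-R)},
\]
where $R$ exceeds $z_3+1$ near the cycle. For large $B$ the last term is small. Then $z_4$ has a linearly stable periodic solution near the smaller root of $z_4=e^{z_4-3}$, and Proposition~\ref{prop:true} gives the first claim.

In the Gaussian closure, the equations for the first three coordinates are unchanged, and $\Sigma$ stays positive semidefinite. Hence $\mu_4\ge0$ and
\[
\dot\mu_4\ge-\mu_4+e^{\mu_4-3}+\exp\big(B(\mu_3-R)+\tfrac12B^2\Sigma_{33}\big).
\]
At a time $O(\sqrt\Omega)$, the variable $v$ of the original model passes from $v_0/2$ to $v_0$. For small $v_0$ this takes more than two periods. By \eqref{eq:shape}, $\Sigma_{33}\ge c_0$ on a time interval of fixed length, with neither constant depending on $B$ or $\Omega$. For large fixed $B$, the last term then pushes $\mu_4$ above $5$, unless the solution has already diverged. After that, the first two terms force blow-up in bounded time. Bounded rates would keep \eqref{eq:family} finite, so the rates diverge.
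\end{proof}

\section*{Discussion}

On a limit cycle, the true distribution is nearly Gaussian in phase but is bent along the orbit. The bending produces third cumulants of order $v^2$, where $v$ is the phase variance. Gaussian closure drops them. In a damped direction such an error would stay small, but the phase is undamped and the error accumulates. The hyperbolic closure makes a second error, in the fourth moment, and the two cancel in the phase dynamics because the closure moves an exact pair of trajectories.

Two older ideas are related. Approximating a distribution by a few symmetric points goes back to \citet{rosenblueth1975} and underlies sigma-point filters \citep{julier2004}. What is new here is that a two-point rule, applied to each log-rate, is forced by long-time accuracy. Also, self-consistent Gaussian theories of Bose fluids are known to give a spurious gap to a neutral mode \citep{hohenberg1965}. Theorem~\ref{thm:two}(ii) is a dynamical counterpart of that effect.

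The reduction in Appendix B also applies to mass-action kinetics. For a polynomial drift, the two-moment closures use $F(\nabla^\top\Sigma\nabla)f$ as the mean drift and $G(\nabla^\top\Sigma\nabla)f'$ as the Jacobian. Equation~\eqref{eq:pair} and the argument are then unchanged. When $D>0$ and $\Gamma<0$, Gaussian closure oscillates without damping at all large system sizes. This is the behavior reported by \citet{schnoerr2014}, although we have not evaluated $\Gamma$ at their parameters.

In practice, $\Gamma$ and $D$ can be computed from one mean-field cycle and its phase response curve, before any closure is integrated. Corollary~\ref{cor:alarm} shows that a divergent closure should not by itself be read as evidence of imminent runaway. The repair changes two scalar functions in existing equations. The plain first-order expansion in $\eps$ has the same order of accuracy, but it is not a closed system in $(\mu,\Sigma)$, which is what a Gaussian filter requires.

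Our results are asymptotic in $\Omega$, and they assume finite-dimensional filters and constant input. We have not determined the horizon for $k\ge3$ when $\Gamma\le0$, or for $k=2$ when $\Gamma=0$. The guarantee for the hyperbolic closure ends when the phase has spread over a fixed fraction of the cycle. Attractors with several neutral directions, such as bumps in two-dimensional neural fields, remain open.

\section*{Appendix}

\subsection*{Appendix A: a small-noise expansion for long times}

We start with a standard fact about asymptotic phase \citep{fenichel1977}, and include its proof.

\begin{lemma}\label{lem:limit}
Let $\Psi_t$ be a smooth flow, and let $\cM$ be an invariant submanifold fixed pointwise by $\Psi_T$. Suppose an orbit in $\cM$ has the multiplier $1$ with algebraic multiplicity $\dim\cM$, and all other multipliers inside the unit circle. Then, near that orbit, $\Psi_{jT}$ converges as $j\to\infty$ to a smooth retraction $\pi$ into $\cM$ that commutes with the flow. The convergence is exponential in every $C^r$ norm.
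\end{lemma}

\begin{proof}
Near a point of the orbit, choose coordinates $(x,y)$ with $\cM=\{y=0\}$. Then $\Psi_T(x,y)=(x+M_1y,\,M_2y)$ for smooth matrix functions $M_1,M_2$, and $\|M_2\|\le\vartheta<1$ in a suitable norm. Along nearby iterates, $y_j$ decays and $x_j$ converges, both exponentially.

Assume the same for derivatives of order below $r$ with respect to the initial point, and let $X_j,Y_j$ be the derivatives of order $r$. By the chain rule,
\[
|Y_{j+1}|\le\vartheta|Y_j|+\varrho_j(1+|X_j|+|Y_j|),\qquad
|X_{j+1}-X_j|\le M|Y_j|+\varrho_j(1+|X_j|+|Y_j|)
\]
for a constant $M>0$. Here $\varrho_j$ decays exponentially, because every remaining term contains $y_j$ or one of its lower derivatives. The quantity $1+|X_j|+M|Y_j|/(1-\vartheta)$ grows by a factor of at most $1+O(\varrho_j)$ per step, so it is bounded. The two inequalities then give the claim for order $r$. Compactness of the orbit completes the proof.
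\end{proof}

Apply the lemma to the flow $\Phi_t$ of $f$, with $\cM$ the cycle. It gives an asymptotic phase $\Theta$, with $\Theta(\gamma(t))=t$ modulo $T$ and $\nabla\Theta(\gamma)=Z$, such that
\begin{equation}
\Phi_t=\gamma(\Theta+t)+O(e^{-c_0t})\quad\text{in every }C^r
\label{eq:flow}
\end{equation}
on a forward-invariant neighborhood of the cycle. We take the stopping tube well inside this neighborhood. Define the periodic polynomials
\[
B_j(t;\theta)=\frac1{j!}\,e^{-\theta^\top\gamma(t)}\,\partial_t^{\,j}e^{\theta^\top\gamma(t)}\in\cP_j .
\]

\begin{lemma}\label{lem:series}
There are polynomials $\kappa^{(m)}(t;\theta)$, with $\kappa^{(0)}=\theta^\top\gamma$ and $\kappa^{(m)}(0;\cdot)=0$ for $m\ge1$, that have the following properties.
\begin{enumerate}
\item[(a)] The formal series $\sum_m\eps^m\kappa^{(m)}$ solves \eqref{eq:cgf}. Also $\kappa^{(m)}\in\cP_{m+1}$ and $\kappa^{(m)}=O((1+t)^m)$.
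\item[(b)] For all $k,M$ and all $t\le\Omega$, we have $\ktrue=\Pi_k\sum_{m\le M}\eps^m\kappa^{(m)}+O(\eta^{M+1})$.
\item[(c)] There is a constant $\nu$ with $\kappa^{(1)}=t(DB_2+\nu B_1)+O(1)$. For $m\ge1$, the part of $\kappa^{(m)}$ of degree $m+1$ is
\[
\frac{(Dt)^m}{(m+1)!}\,\partial_t^{m-1}(\theta^\top\dot\gamma)^{m+1}+O\big((1+t)^{m-1}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:series} and Proposition~\ref{prop:true}]
\emph{Stopping.} Choose a time interval over which the flow at least halves the distance to the cycle. On such an interval, the martingale part of the stopped process has jumps $O(\eps)$ and predictable variation $O(\eps)$. By Bernstein's inequality for martingales and Gronwall's lemma, the process stays within any prescribed distance of the deterministic orbit, except with probability $O(e^{-c_0\Omega})$. A union bound over successive intervals gives the stopping estimate.

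\emph{Expansion.} We use the weak-error method of \citet{talay1990}. The generator has the expansion $\sum_j\eps^j\mathcal L_j$, with
\[
\mathcal L_0=f^\top\nabla,\qquad
\mathcal L_j=\sum_i\lambda_i\frac{(C_i^\top\nabla)^{j+1}}{(j+1)!}\quad(j\ge1).
\]
For smooth $g$, put $\rho_0(t)g=g(\gamma(t))$ and
\begin{equation}
\rho_m(t)g=\sum_{j=1}^m\int_0^t\rho_{m-j}(s)\,\mathcal L_j(g\circ\Phi_{t-s})\,ds .
\label{eq:rho}
\end{equation}
By \eqref{eq:flow}, the derivatives of $\Phi_t$ are bounded uniformly in $t$. Hence $\rho_m(t)g$ is a combination of derivatives of $g$ at $\gamma(t)$, of order at most $2m$, with coefficients $O((1+t)^m)$. For $t\le\Omega$, Dynkin's formula applied to $g(\Phi_{t-s}(z(s)))$ and the stopping estimate give
\[
\E g(z(t))=g(\gamma(t))+\sum_{j=1}^M\eps^j\int_0^t\E\big[\mathcal L_j(g\circ\Phi_{t-s})(z(s))\big]ds+O\big((1+t)\eps^{M+1}\big).
\]
Since $t\eps^j\eta^{M-j+1}\le\eta^{M+1}$, induction on $M$ yields
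\[
\E g(z(t))=\sum_{m\le M}\eps^m\rho_m(t)g+O(\eta^{M+1}),
\]
uniformly for $g$ bounded in $C^{2M+2}$. Define the $\kappa^{(m)}$ as the coefficients of the formal logarithm of $\sum_m\eps^m\rho_m(t)e^{\theta^\top z}$. Cumulants are polynomials in moments, so (b) and the bound in (a) follow.

Differentiating \eqref{eq:rho} gives $\dot\rho_m=\sum_{j=0}^m\rho_{m-j}\mathcal L_j$, so the series solves \eqref{eq:cgf}. The linearization of $\mathcal F_0$ at $\kappa^{(0)}$ is
\begin{equation}
L(t)P=-\theta^\top A\nabla P+\sum_i\lambda_i(\gamma)\,\theta^\top C_i\,\big[P(\theta+\beta_i)-P(\theta)\big],
\label{eq:L}
\end{equation}
which does not raise degrees. At order $m$, the difference $\dot\kappa^{(m)}-L\kappa^{(m)}$ is built from lower orders. The coefficient of $\eps^j$ in $(e^{\eps\theta^\top C_i}-1)/\eps$ has degree $j+1$, and by induction $\kappa^{(l)}(\theta+\beta_i)-\kappa^{(l)}(\theta)$ has degree at most $l$ for $l<m$. So the difference has degree at most $m+1$, which completes (a).

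\emph{Leading growth.} Let $\nu=\langle(\mathcal L_1\Theta)(\gamma)\rangle$, $\mathcal D=\frac D2\partial^2+\nu\partial$ and $h=g\circ\gamma$. We claim that, for $m\ge1$,
\begin{equation}
\rho_m(t)g=\frac{t^m}{m!}(\mathcal D^mh)(t)+O\big((1+t)^{m-1}\big).
\label{eq:lead}
\end{equation}
In \eqref{eq:rho}, the terms with $j\ge2$ lie within the error. So does the effect of replacing $g\circ\Phi_{t-s}$ by $h(\Theta+t-s)$, by \eqref{eq:flow}. By induction, what remains is
\[
\int_0^t\frac{s^{m-1}}{(m-1)!}\,\mathcal D_\phi^{m-1}\Big[\tfrac12(Z^\top QZ)(\phi)\,h''(\phi+t-s)+(\mathcal L_1\Theta)(\gamma(\phi))\,h'(\phi+t-s)\Big]_{\phi=s}ds,
\]
up to the same error. Expand by the product rule. Every derivative of $h$ is evaluated at $t$, and its coefficient is periodic in $s$. Replacing each coefficient by its average costs $O((1+t)^{m-1})$. Differentiated coefficients average to zero, which proves \eqref{eq:lead}.

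It follows that $\kappa^{(m)}=t^mu_m+O((1+t)^{m-1})$, where $u=\sum_mx^mu_m=\log(e^{x\mathcal D}e^{\theta^\top\gamma})$ as a formal series in $x$. In particular $u_1=DB_2+\nu B_1$. The series solves $\partial_xu=\frac D2(\ddot u+\dot u^2)+\nu\dot u$. Its top-degree terms therefore solve $\partial_xu=\frac D2\dot u^2$, so that $\dot u=\theta^\top\dot\gamma(t+Dx\dot u)$ for those terms. Lagrange inversion gives
\[
\tfrac12\dot u^2=\sum_{j\ge0}\frac{(Dx)^j}{(j+2)\,j!}\,\partial_t^{\,j}(\theta^\top\dot\gamma)^{j+2},
\]
and integrating in $x$ proves (c). Proposition~\ref{prop:true} follows from (b) and (c) with $M=1$.
\end{proof}

\subsection*{Appendix B: reduction of two-moment closures}

Put $x=(\mu,\Sigma)$ and write \eqref{eq:family} as
\[
\dot x=X(x)+\eps Y_0(x)+Y_1(x).
\]
Here $X$ is the noiseless hyperbolic field, $\eps Y_0$ is the noise term, and $Y_1$ collects the differences $F-F_*$ and $G-G_*$. The $\mu$-component of $Y_1$ vanishes to order $p$ in $\Sigma$, and its $\Sigma$-component vanishes to order $p+1$. Since $a=0$ when $p=1$, we always have $Y_1=O(\|\Sigma\|^2)$.

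\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
\emph{Coordinates.} Let $m(\phi,v)=(\mu,\xi\xi^\top)$, where $\mu\pm\xi=\gamma(\phi\pm h)$ and $v=h^2$. This expression is analytic and even in $h$, so it extends analytically to small $v$ of either sign. At $v=0$ we have $\partial_vm=(\frac12\ddot\gamma,\dot\gamma\dot\gamma^\top)$, so the image of $m$ is an embedded annulus $\cM$. By \eqref{eq:pair} and analyticity, the flow $\Psi_t$ of $X$ acts on $\cM$ by $\dot\phi=1$, $\dot v=0$.

The multipliers of the orbit $x^0=(\gamma,0)$ are those of $\gamma$ together with their pairwise products. Exactly two equal $1$, so Lemma~\ref{lem:limit} applies. Define smooth functions $\phi,v$ near the orbit by $\pi(x)=m(\phi,v)$. Along $X$, the function $v$ is constant and $\phi$ increases at unit speed. On states of the form $(\mu,\xi\xi^\top)$, equation \eqref{eq:pair} gives
\begin{equation}
\phi=\tfrac12\big[\Theta(\mu+\xi)+\Theta(\mu-\xi)\big],\qquad
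v=\tfrac14\big[\Theta(\mu+\xi)-\Theta(\mu-\xi)\big]^2 .
\label{eq:rankone}
\end{equation}
In particular, $v=0$ when $\Sigma=0$. Rank-one matrices span the symmetric ones, so $dv=Z^\top d\Sigma\,Z$ on the orbit.

\emph{Distance to $\cM$.} Let $r=\|x-\pi(x)\|$, so that $\|\Sigma\|=O(|v|+r)$. By Lemma~\ref{lem:limit}, a fixed number of periods of $\Psi$ reduces $r$ by a factor of four. During that time the closure departs from the flow by $O(\eps+v^2+r^2)$. The new values $r_+,v_+$ therefore satisfy
\[
r_+\le\tfrac14r+M(\eps+v^2+r^2),\qquad |v_+-v|\le M(\eps+v^2+r^2)
\]
for a constant $M$. Suppose $r\le8M(\eps+v^2)$, with $\eps$ and $v$ small. Then $r_+\le4M(\eps+v^2)\le8M(\eps+v_+^2)$. Since $r=0$ initially, $r=O(\eps+v^2)$ for as long as $v$ stays small. This gives \eqref{eq:shape}.

\emph{Drift.} On $\cM$, with $v=h^2>0$, the field $Y_1$ preserves rank one. It moves $\mu$ and $\xi$ at the velocities
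\[
V_\mu=av^pf_{2p}(\phi)+O(v^{p+1}),\qquad
V_\xi=h\big[bv^pf_{2p+1}(\phi)+O(v^{p+1})\big].
\]
With $Z_\pm=Z(\phi\pm h)$, differentiating \eqref{eq:rankone} gives
\begin{align*}
dv(Y_1)&=h\big[(Z_+-Z_-)^\top V_\mu+(Z_++Z_-)^\top V_\xi\big]\\
&=2v^{p+1}\big[a\dot Z^\top f_{2p}+bZ^\top f_{2p+1}\big]+O(v^{p+2}),\\
d\phi(Y_1)&=\tfrac12\big[(Z_++Z_-)^\top V_\mu+(Z_+-Z_-)^\top V_\xi\big]
=av^pZ^\top f_{2p}+O(v^{p+1}).
\end{align*}
By smoothness, these expansions also hold for $v\le0$.

Because $v$ vanishes at $\Sigma=0$, we have $\partial_\mu v=O(\|\Sigma\|)$. So $dv(Y_1)$ vanishes to order $p+1$ in $\Sigma$, and evaluating it at $x$ instead of $\pi(x)$ changes it by $O(r(|v|+r)^p)$. The corresponding change in $d\phi(Y_1)$ is $O(r(|v|+r)^{p-1})$. The noise contributes $\eps Z^\top QZ+O(\eps(|v|+r))$ to $\dot v$, and $O(\eps)$ to $\dot\phi$. We thus obtain \eqref{eq:v} and \eqref{eq:phi} with the stated errors, but with periodic functions of $\phi$ in place of their averages $D$, $c$ and $\Gamma_{2p}$.

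\emph{Averaging.} Let $h_0,h_1,h_2$ be the primitives, vanishing at zero, of the mean-zero parts of these three functions. Replace $v$ by $v-\eps h_0(\phi)-v^{p+1}h_1(\phi)$, and $\phi$ by $\phi-av^ph_2(\phi)$. This removes the oscillating parts. All new terms lie within the errors of \eqref{eq:shape}--\eqref{eq:phi}.
\end{proof}

\begin{lemma}\label{lem:short}
Every admissible closure has error $O((1+t)\eta^2)$ for $t\le c_0\sqrt\Omega$. The hyperbolic closure has error $O(\eta^2)$ for $t\le c_0\Omega$.
\end{lemma}

\begin{proof}
Differentiating $\Psi_{t-s}(x(s))$ in $s$ gives Alekseev's formula,
\[
x(t)=x^0(t)+\int_0^t\Psi_{t-s}'(x(s))\,\big[\eps Y_0+Y_1\big](x(s))\,ds .
\]
By Lemma~\ref{lem:limit}, the first two derivatives of $\Psi_t$ are bounded near the orbit, uniformly in $t$. Since $Y_1=O(\|x-x^0\|^2)$, a continuity argument gives $x-x^0=O(\eps t)$ for $t\le c_0\sqrt\Omega$. If $Y_1=0$, the same bound holds for $t\le c_0\Omega$.

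Replacing $x(s)$ by $x^0(s)$ in the integral costs $O(\eps t\eta)$ from $Y_0$, and $O(t\eta^2)$ from $Y_1$ if it is present. The resulting integral is $\eps\kappa^{(1)}$, because both solve $\dot P=LP+\frac\eps2\theta^\top Q(\gamma)\theta$ with $P(0)=0$. Lemma~\ref{lem:series}(b) with $M=1$ completes the proof.
\end{proof}

\subsection*{Appendix C: instability of the highest cumulant}

This appendix proves Theorem~\ref{thm:high}.

\paragraph{The linearized closure.}
The operator $L$ in \eqref{eq:L} is triangular with respect to degree, and its diagonal part is $\theta^\top f'(\gamma)\nabla$. Its multipliers on $\cP_k$ are therefore the products of between $1$ and $k$ multipliers of $\gamma$. Exactly $k$ of them equal $1$, and the rest lie inside the unit circle.

At $\eps=0$ the equation for $e^\kappa$ is linear, and $e^{\theta^\top\gamma(t+h)}$ solves it for every $h$. Differentiating in $h$ shows that
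\begin{equation}
(L-\partial_t)B_j=0\qquad\text{for all }j .
\label{eq:B}
\end{equation}
So $B_1,\dots,B_k$ span the neutral space. Let $\ell_1,\dots,\ell_k$ be the dual periodic functionals that vanish on the stable space. They are conserved by $\dot P=LP$, which implies
\begin{equation}
\big\langle\ell_j\big((L-\partial_t)P\big)\big\rangle=0\qquad\text{for every periodic }P(t)\in\cP_k .
\label{eq:zero}
\end{equation}
If $P_k$ denotes the part of $P$ of degree $k$, then $\ell_k(P)=k!\,P_k(Z)$. Indeed, this functional is periodic and conserved, and it takes the correct values on the $B_j$. Hence, for $P$ homogeneous of degree $k+1$,
\begin{equation}
\ell_k(\Pi_kLP)=\frac{k!}{2}\sum_iZ^\top C_i\,\lambda_i(\gamma)\,\big[(\beta_i^\top\nabla)^2P\big](Z).
\label{eq:top}
\end{equation}

\paragraph{The error equation.}
Write $\sum_{m\le k}\eps^m\kappa^{(m)}=\hat\kappa+\eps^kR$. Here $\hat\kappa\in\cP_k$, and $R$ is the part of $\kappa^{(k)}$ of degree $k+1$. By Lemma~\ref{lem:series}(a) and Taylor's theorem,
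\[
\Pi_k\mathcal F_\eps(\hat\kappa)=\partial_t\hat\kappa-\eps^k\Pi_kLR+O(\eta^{k+1}).
\]
Let $E=\kappa-\hat\kappa$, where $\kappa$ solves the closure. By Lemma~\ref{lem:series}(c), while $E$ is bounded,
\begin{equation}
\dot E=LE+\eps t\,NE+(\eps t)^kS
+O\big((\eps+\eta^2+\|E\|)\|E\|+\eps\eta^{k-1}+\eta^{k+1}\big).
\label{eq:error}
\end{equation}
The coefficients are periodic:
\[
NE=\Pi_k\mathcal F_0''[DB_2+\nu B_1,\,E],\qquad
S=-\frac{D^k}{(k+1)!}\,\Pi_kL\,\partial_t^{k-1}(\theta^\top\dot\gamma)^{k+1},
\]
where $\mathcal F_0''$ is the second derivative of $\mathcal F_0$ at $\kappa^{(0)}$. Equations \eqref{eq:top} and \eqref{eq:bk} give $\langle\ell_k(S)\rangle=D^kb_k$.

\paragraph{The averaged matrix.}
A direct calculation from \eqref{eq:cgf} and \eqref{eq:L} gives
\[
\mathcal F_0''[P,\tilde P]=L(P\tilde P)-P\,L\tilde P-\tilde P\,LP .
\]
Together with \eqref{eq:B}, this yields
\[
\mathcal F_0''[B_i,B_j]=(L-\partial_t)P_{ij},\qquad
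P_{ij}=B_iB_j-\binom{i+j}{i}B_{i+j}.
\]
Put $g_1=\theta^\top\dot\gamma$ and $g_2=\theta^\top\ddot\gamma$. The two leading terms of $B_j$ are $g_1^j/j!$ and, for $j\ge2$, $g_2g_1^{j-2}/(2(j-2)!)$. So $P_{ij}$ has degree at most $i+j-1$. By \eqref{eq:zero}, all pairs with $i+j\le k+1$ have zero averaged effect. For $i\le2$ and $j\le k$, this leaves only $(i,j)=(2,k)$. The part of $P_{2k}$ of degree $k+1$ is
\[
\frac{2+k(k-1)-(k+2)(k+1)}{4\,k!}\,g_2g_1^k=-\frac{g_2g_1^k}{(k-1)!}.
\]
Equations \eqref{eq:zero} and \eqref{eq:top} now give
\[
\big\langle\ell_k(\Pi_k\mathcal F_0''[B_2,B_k])\big\rangle
=-k^2\big\langle Z^\top f''[\dot\gamma,\ddot\gamma]\big\rangle
-\frac{k^2(k-1)}2\big\langle(Z^\top\ddot\gamma)(Z^\top f_2)\big\rangle .
\]
Differentiating $\dot\gamma=f(\gamma)$ and using the equation for $Z$, we find
\[
\frac{d}{dt}Z^\top\ddot\gamma=Z^\top f_2,\qquad
\frac{d}{dt}Z^\top\gamma^{(3)}=Z^\top f_3+3Z^\top f''[\dot\gamma,\ddot\gamma].
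\]
The second average is therefore zero, and the first is $-\Gamma/3$. So the matrix $\langle\ell_l(NB_j)\rangle$ vanishes except for its last column $\mathbf a=(a_1,\dots,a_k)$, and
\[
a_k=\alpha:=k^2\Gamma D/3>0 .
\]

\paragraph{The slow equation.}
Put $\tau=\sqrt\eps\,t$. We work on $\tau=O(\sqrt{\log\Omega})$, for as long as $\|E\|\le\sqrt\eps+\eta$, and write $\tilde O$ for bounds up to powers of $\log\Omega$. By \eqref{eq:error}, $y=\eps^{-(k-1)/2}E$ satisfies
\[
\dot y=Ly+\sqrt\eps\,(\tau Ny+\tau^kS)+\tilde O(\eps)(1+\|y\|)+O(\|E\|\|y\|).
\]
Split $y$ into its neutral coordinates $y^c=(\ell_j(y))_j$ and its stable part $y^s$. In a periodic norm contracted by the stable dynamics, the ratio $r=\|y^s\|/(1+\|y^c\|)$ obeys $\dot r\le-c_0r+\tilde O(\sqrt\eps)(1+r)^2$. Since $y(0)$ is bounded, $r=O(e^{-c_0t})+\tilde O(\sqrt\eps)$. In particular $\tau r=\tilde O(\sqrt\eps)$.

Let $h_1,h_2$ be periodic primitives of the mean-zero parts of the matrix $(\ell_l(NB_j))$ and the vector $(\ell_l(S))$. Set $U=y^c-\sqrt\eps(\tau h_1y^c+\tau^kh_2)$ and $V=U-U_k\mathbf a/\alpha$. With $\vartheta=\eps^{1/3}+\|E\|/\sqrt\eps$, differentiation gives
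\begin{equation}
\begin{aligned}
dU_k/d\tau&=\alpha\tau U_k+D^kb_k\tau^k+O\big(\vartheta(1+\|U\|)\big),\\
dV/d\tau&=O\big(\tau^k+\vartheta(1+\|U\|)\big).
\end{aligned}
\label{eq:slow}
\end{equation}
The initial law gives $y(0)\to q\,\Pi_k(e^{\theta^\top(z_*-\gamma(0))}-1)$. Hence $U_k(0)\to q\,[Z(0)^\top(z_*-\gamma(0))]^k$.

The stopped process is bounded, so perturbing its initial law changes $\ktrue$ by $O(q\eps^{(k-1)/2})=O(q\eps)$. By Lemma~\ref{lem:series}(b), we can choose $q_0$ so that, for large $\Omega$,
\begin{equation}
\|E-(\kappa-\ktrue)\|\le\delta^2\eta .
\label{eq:compare}
\end{equation}

\paragraph{Accuracy before the horizon.}
Let $x_k=\sqrt{(k-2)/\alpha}$, which is the constant in \eqref{eq:horizon}. Fix $0<x<x_k$, put $\tau_1=x\sqrt{\log\Omega}$, and choose $0<\chi<\frac13$ with $\alpha x^2/2<(k-2)/2-2\chi$.

While $\tau\le\tau_1$ and $\|E\|\le\eps^{1/2+\chi}$, we have $\vartheta\le2\eps^\chi$. Gronwall's lemma applied to $|U_k|+\|V\|$ gives $\|U\|=O(e^{\alpha\tau^2/2})$. Hence $\|E\|=O(\eps^{1/2+2\chi})$, and by continuity this bound holds up to $\tau_1$. For $\tau\ge1$ it gives $E=o(\eta)$.

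For $\tau\le1$, the propagator of $L$ is bounded and $\int(\eta+\|E\|)\,dt=O(1)$. So \eqref{eq:error} gives $E=O(q\eps+(1+t)\eta^k)$. As $k\ge3$, this is below $\delta\eta/2$ for small $q_0$ and large $\Omega$. With \eqref{eq:compare}, we conclude that $t_\delta>x\sqrt{\Omega\log\Omega}$.

\paragraph{Failure after the horizon.}
Integrating \eqref{eq:slow} up to $\tau_1$ gives
\[
e^{-\alpha\tau_1^2/2}U_k(\tau_1)\to
q\,[Z(0)^\top(z_*-\gamma(0))]^k+D^kb_k\int_0^\infty\tau^ke^{-\alpha\tau^2/2}d\tau,
\qquad e^{-\alpha\tau_1^2/2}V(\tau_1)\to0 .
\]
The first limit vanishes for at most one $q$, and not for $q=0$ if $b_k\ne0$. Take any other $q$. Then $|U_k(\tau_1)|$ exceeds a positive power of $\Omega$, and $V(\tau_1)=o(|U_k(\tau_1)|)$.

Between $\tau_1$ and the horizon, \eqref{eq:compare} gives $\|E\|\le2\delta\eta$, so $\vartheta\le3\delta\tau$. For small $\delta$, and while $\|V\|\le|U_k|$, equation \eqref{eq:slow} gives
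\[
\frac{d|U_k|}{d\tau}\ge\frac\alpha2\,\tau|U_k|,\qquad
\Big\|\frac{dV}{d\tau}\Big\|=O(\delta)\,\frac{d|U_k|}{d\tau}.
\]
Thus $\|V\|=O(\delta)|U_k|$, and both inequalities persist. Suppose the horizon exceeded $x'\sqrt{\Omega\log\Omega}$ for a fixed $x'>x_k$. At that time we would have
\[
\|E\|\ge c_0\,\Omega^{-(k-1)/2+\alpha(x^2+x'^2)/4}.
\]
For $x$ close to $x_k$ the exponent exceeds $-\frac12$, which contradicts $\|E\|\le2\delta\eta$. This proves \eqref{eq:horizon}.

\paragraph{The error in the mean.}
On $[t_\delta-T,t_\delta]$, the value of $U_k$ changes by a factor $1+o(1)$, and
\[
E=\eps^{(k-1)/2}U_k\Big[\alpha^{-1}\sum_ja_jB_j+O(\delta)\Big],\qquad \eps^{(k-1)/2}|U_k|\asymp\delta\eta .
\]
The linear part of the sum is $\theta^\top\sum_ja_j\gamma^{(j)}/j!$. Since $a_k\ne0$, it vanishes identically only if $\gamma$ has finitely many Fourier modes. For small $\delta$, the last claim of the theorem follows from \eqref{eq:compare}. \qed

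\subsection*{Appendix D: the sign of $\Gamma$ in the case study}

This appendix proves Proposition~\ref{prop:example}. The equilibrium rate $r$ of \eqref{eq:example} solves $I=r+\log r$, and the eigenvalues $s$ of the Jacobian $J_0$ solve $(1+s)^3=-r$. At $r=8$ they are $-3$ and $\pm i\omega$, with $\omega=\sqrt3$. The critical eigenvalue crosses the imaginary axis with
\[
m:=r\,\frac{ds}{dr}=\frac{1+i\sqrt3}{3}.
\]
Let $\zeta$ be the complex coordinate along the critical eigenvector, scaled so that the log-rate deviation is $\zeta+\bar\zeta$ to first order. By first-order eigenvalue perturbation, the $\zeta$-component of the vector $rC$ is $m$.

All nonlinear terms point along $C$ and depend only on the log-rate. The standard formula for the cubic coefficient $g$ of the Hopf normal form \citep[Section 5.4]{kuznetsov2004} therefore reduces to
\[
g=\frac m2\big[1+2\mathcal R(0)+\mathcal R(2i\omega)\big],\qquad
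\mathcal R(s)=r\beta^\top(s-J_0)^{-1}C=\frac{-8}{(1+s)^3+8}.
\]
With $\mathcal R(0)=-\frac89$ and $\mathcal R(2i\omega)=\frac{8}{189}(3-2\sqrt3\,i)$, we obtain
\[
g=-\frac{75+139\sqrt3\,i}{1134}.
\]
Since $\Re m>0$ and $\Re g<0$, a linearly stable cycle exists for $r$ slightly above $8$. Its amplitude is asymptotic to $\varrho=(-\Re s/\Re g)^{1/2}$.

To find $Z$, we follow \citet{kuramoto1984} and write $\zeta=\varrho\,u\,e^{i\psi}$ in normal-form coordinates on the center manifold. With errors measured in $C^1$,
\[
\dot u=\varrho^2\big[(\Re g)(u^3-u)+O(\varrho)\big],\qquad
\dot\psi=\Im s+\varrho^2\big[(\Im g)\,u^2+O(\varrho)\big].
\]
The monodromy matrix of the cycle in the coordinates $(u,\psi)$ is
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix}+2\varrho^2T\begin{pmatrix}\Re g&0\\ \Im g&0\end{pmatrix}+O(\varrho^3),
\]
so its left fixed direction tends to $(-\Im g/\Re g,\,1)$. In addition, $Z$ annihilates the strongly contracting Floquet direction, which tends to the eigenvector of $-3$. For a displacement $dz$ with component $d\zeta$, the normalization $Z^\top\dot\gamma=1$ then gives
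\[
Z^\top dz=\frac1\omega\Big[\Im\frac{d\zeta}{\zeta}-\frac{\Im g}{\Re g}\,\Re\frac{d\zeta}{\zeta}\Big]+o\big(|dz|/\varrho\big).
\]
For $dz=f_3$ we have $d\zeta=m\,[i\omega(\zeta-\bar\zeta)]^3+o(\varrho^3)$. So $d\zeta/\zeta$ has average $3i\omega^3\varrho^2m+o(\varrho^2)$, and
\[
\Gamma=3\omega^2\varrho^2\Big[\Re m+\frac{\Im g}{\Re g}\,\Im m\Big]+o(\varrho^2)
=\Big(\frac{492}{25}+o(1)\Big)\varrho^2>0 .
\]
This completes the proof. \qed

\end{document}
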